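# Rectilinear Minimax Location: The Gap of the k-Point Bound, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

A one-facility minimax location problem is bounded below by its worst subproblem on $k$ existing facilities. For rectilinear distance in $R^n$, with $n\ge3$, $2\le k\le n$ and nonnegative, concave, increasing costs, the largest relative gap of this bound is shown to be $(1/k-1/(n+1))^{1/2}$, up to a constant times a power of $\log k$. The examples use identity costs and come from a new construction of well-conditioned sign matrices.

Key words: Core-sets; facility location; Hadamard matrices; Helly's theorem; minimax; rectilinear distance.

## 1. Introduction

Dearing [5] bounds the value of a minimax location problem with increasing costs by examining the existing facilities two at a time. He proves that this bound is exact in the rectilinear plane. He also gives four points in rectilinear $R^3$ for which neither pairs nor triples suffice. By Helly's theorem, groups of $n+1$ facilities always suffice in $R^n$. This paper asks how much is lost with groups of any smaller size $k$.

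For identity costs the answer is known in two other settings. With Euclidean distance, the worst ratio of the optimum to the bound is $[nk/((n+1)(k-1))]^{1/2}$, by Henk's inequality [9] as applied by Brandenberg and König [3]; see also Bădoiu and Clarkson [1]. Over all norms, the worst ratio is $n/(k-1)$ when $k-1\ge(n+1)/2$ [3].

For rectilinear distance, the case $k=2$ is the problem of the Jung constant. Dol'nikov [6] connected it with Hadamard matrices, and Li [12] gives recent upper bounds. Carmel, Guo, Jiang and Krauthgamer [4] show that any prescribed relative accuracy is reached with a value of $k$ independent of $n$. These results do not describe how the gap closes as $k$ approaches $n+1$. In that range the bound for all norms has order $(n+1-k)/n$, whereas the Hadamard analogue of Dearing's example has a gap of only $1/(n-1)$ (Remark 1).

Put
$$\kappa=\frac1k-\frac1{n+1}.$$
Property 1 and its corollary show that the rectilinear gap is at most $8\sqrt\kappa$ for nonnegative concave costs. The main result, Property 4, gives for every $n\ge3$ and $2\le k\le n$ an example with identity costs and gap at least $c\sqrt\kappa/(\ln 2k)^C$, where $c$ and $C$ are positive absolute constants. Thus leaving out $s\le n/3$ of Helly's $n+1$ facilities has the following worst-case effect.

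| Distance | Order of the relative gap |
|---|---|
| Euclidean [3], [9] | $s/n^2$ |
| Rectilinear (this paper, up to logarithms) | $\sqrt s/n$ |
| Worst norm [3] | $s/n$ |

The examples require a square matrix of signs that is well conditioned and whose inverse has no small submatrix of large norm. Dong and Rudelson [7] construct well-conditioned sign matrices of every order, but good conditioning does not imply the second requirement. We obtain both by rounding a random real matrix through a $4\times4$ pattern that confines most of the rounding error to a nilpotent part. The rounding uses the constrained random walk of Lovett and Meka [13]. A final step uses the idea behind the width estimates of Kashin [10] and of Garnaev and Gluskin [8].

## 2. Formulation and Analysis

Let $P_1,\dots,P_m$ be existing facility locations in $R^n$, and let $d$ be the rectilinear distance. Each cost $f_i$ is continuous and strictly increasing on $[0,\infty)$. Define
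$$f^*=\min_X\max_i f_i[d(X,P_i)],\qquad B_k=\max_{1\le|I|\le k}\ \min_X\max_{i\in I}f_i[d(X,P_i)].$$
Then $B_2$ is the bound of [5], and $B_2\le B_3\le\dots\le B_{n+1}=f^*$. When $B_k>0$, the *gap* is $f^*/B_k-1$. Throughout, $2\le k\le n$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_1$ for the rectilinear norm, and $\mathbf 1$ for a vector of ones. A *sign* vector or matrix has entries $\pm1$. A vector is *balanced* if its entries sum to zero.

PROPERTY 1: *Suppose that every $k$ or fewer of the rectilinear balls with centers $P_i$ and radii $r_i$ have a common point. Then some $X$ satisfies $d(X,P_i)\le(1+8\sqrt\kappa)r_i$ for all $i$.*

PROOF: The center of a smallest ball is within $2r_i$ of each $P_i$, so we may suppose $8\sqrt\kappa<1$. By Helly's theorem, repeating balls if necessary, we may take $m=n+1$.

For a probability vector $a$ let $F(a)=\min_X\sum_i a_i\,d(X,P_i)$. Taking a median in each coordinate gives
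$$F(a)=\sum_{j=1}^n\int_{-\infty}^{\infty}\min\{a(A_{jt}),\,1-a(A_{jt})\}\,dt,\qquad A_{jt}=\{i:P_{ij}>t\}.\tag{1}$$

Fix a probability vector $\mu$. Start with each index as a cluster, and repeatedly merge the two clusters of least mass until $k$ remain. When $j$ clusters are present, the merged masses $\alpha,\alpha'$ satisfy $\alpha+\alpha'\le2/j$ and $\alpha\alpha'\le1/j^2$. Independently in each final cluster of positive mass, choose one member with probability proportional to $\mu$ and give it the mass of the cluster. The resulting probability vector $a$ has mean $\mu$ and at most $k$ nonzero entries.

Let $A$ be an index set with $p=\mu(A)\le1/2$. The variance of $a(A)$ is $V=\sum_S\mu(S\cap A)\mu(S\setminus A)$, summed over the final clusters. This is at most the sum of $\alpha\alpha'$ over all merges. Also, every cluster with more than one member has mass at most $2/(k+1)$. Hence
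$$V\le\sum_{j=k+1}^{n+1}j^{-2}\le\kappa,\qquad V\le\frac{2p}{k+1}\le2p\sqrt\kappa .$$

Put $Y=2a(A)-1$ and $\Delta=1-2p$. Then $\min\{a(A),1-a(A)\}=a(A)-Y_+$, and
$$\mathbb E\,Y_+=\tfrac12(\mathbb E|Y|-\Delta)\le\tfrac12\big(\sqrt{\Delta^2+4V}-\Delta\big).$$
If $p\ge1/4$, this is at most $\sqrt V\le4p\sqrt\kappa$. If $p<1/4$, it is at most $V/\Delta\le2V\le4p\sqrt\kappa$. Apply this estimate in (1) to each $A_{jt}$ or its complement. Since the balls in the support of $a$ have a common point,
$$(1-4\sqrt\kappa)F(\mu)\le\mathbb E\,F(a)\le\mathbb E\sum_i a_ir_i=\sum_i\mu_ir_i.$$
Thus $F(\mu)\le(1+8\sqrt\kappa)\sum\mu_ir_i$ for every $\mu$. The minimax theorem, with $X$ ranging over a box containing the $P_i$, gives the required point.

COROLLARY: *For arbitrary costs, some $X$ satisfies $f_i[d(X,P_i)/(1+8\sqrt\kappa)]\le B_k$ for all $i$. If the costs are concave and nonnegative, then $f^*\le(1+8\sqrt\kappa)B_k$.*

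PROOF: We have $f_i(0)\le B_k$. Discard any facility whose cost stays below $B_k$ at all distances, and apply Property 1 to the others with $r_i=f_i^{-1}(B_k)$. A concave nonnegative cost satisfies $f_i(\lambda r)\le\lambda f_i(r)$ for $\lambda\ge1$.

From here on all costs are the identity function. Every example is obtained from the following lemma.

LEMMA 1: *Let $c_1,\dots,c_\nu\in R^m$ be sign vectors, all orthogonal to some probability vector $\mu$. Let $w_1,\dots,w_\nu$ be positive weights with sum $\Lambda$. Suppose that*
$$G(a):=\sum_jw_j|\langle c_j,a\rangle|\ge g$$
*for every probability vector $a$ with at most $k$ nonzero entries. Then the points $P_i=(w_1c_1(i),\dots,w_\nu c_\nu(i))$ have $f^*=\Lambda$ and $B_k\le\Lambda-g$. In particular their gap is at least $g/\Lambda$.*

PROOF: Every $P_i$ is at distance $\Lambda$ from the origin. Each of the values $\pm w_j$ carries half of the mass $\mu$, so $\sum_i\mu_i\,d(X,P_i)\ge\Lambda$ for all $X$. Thus $f^*=\Lambda$.

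For $y\in[-1,1]^\nu$, the point $(w_jy_j)_j$ is at distance $\Lambda-\langle y,P_i\rangle$ from $P_i$. If $|I|\le k$, the minimax theorem gives
$$\max_y\min_{i\in I}\langle y,P_i\rangle=\min_aG(a)\ge g,$$
where $a$ ranges over the probability vectors supported on $I$.

REMARK 1: Take a Hadamard matrix of order $n+1\ge4$ with first column $\mathbf 1$, and use its other columns with unit weights. If $a_i=0$, inverting the matrix gives $0=1+\sum_jc_j(i)\langle c_j,a\rangle$, so $G(a)\ge1$. Hence $f^*=n$ and $B_n\le n-1$. For $n=3$ this is Dearing's example, after scaling and translation, with gap $1/2$. However, on the $(n+1)/2$ rows where one chosen column is $+1$, the other $n-1$ columns are balanced. Therefore $B_k=n-1$ for every $k$ from $(n+1)/2$ to $n$.

## 3. The Bound From n Facilities in $R^n$

We first obtain a gap of nearly the same order without any restriction on the order of a Hadamard matrix.

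PROPERTY 2: *For each $k\ge4$ there are $k+1$ points in $R^k$ for which the gap of $B_k$ is at least $1/[2(k+1)(4+\log_2(k+1))^4]$.*

PROOF: Write $m=k+1$ as a sum $N_1+\dots+N_q$ of powers of two, with $N_1=N_q=2$, $q$ odd, and $3\le q\le4+\log_2m$. To do so, take the binary expansion of $m-4$ and split one term in half if the number of terms is even. Divide the indices into groups of these sizes. Columns of two kinds are used.

1. For each group $b$, take a Hadamard matrix of order $N_b$ with first column $\mathbf 1$. Extend each of its other columns by the constant $(-1)^i$ on group $b+i \pmod q$, for $1\le i\le q-1$. Give these columns weight $1/N_b$.

2. For each $b=1,\dots,q-1$, take the single column belonging to group $1$, or to group $q$ if $b=1$. It has opposite constant signs on groups $b$ and $b+1$. Add a copy with these two signs reversed, and give it weight $1/2$.

There are $(m-q)+(q-1)=k$ columns, and $\Lambda\le2q$. All are orthogonal to the vector $\mu$ that spreads mass $1/q$ evenly over each group.

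Let $a$ be a probability vector with group masses $A_1,\dots,A_q$, and put $G=G(a)$. Comparing a column of the second kind with its original gives $|A_b-A_{b+1}|\le G$. So any two group masses differ by at most $(q-1)G$.

Suppose that $a$ has a zero entry in group $b$. The other groups contribute the same amount $O=\sum_{i=1}^{q-1}(-1)^iA_{b+i}$ to $\langle c_j,a\rangle$ for each column of the first kind belonging to $b$, and $|O|\le(q-1)^2G/2$. Inverting the Hadamard matrix at the zero entry gives
$$0=A_b+\sum_j\pm\big(\langle c_j,a\rangle-O\big),$$
summed over these $N_b-1$ columns. Hence $A_b\le N_b(G+|O|)$, and
$$1/q\le A_b+(q-1)G\le mq^2G.$$
Lemma 1 now gives a gap of at least $1/(2mq^4)$.

## 4. A Sign Matrix With a Well-Spread Inverse

Let
$$H=\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix},\qquad u=\begin{pmatrix}1\\1\\1\\-1\end{pmatrix},\qquad v=\begin{pmatrix}1\\1\\-1\\1\end{pmatrix},\qquad C_\pm=\tfrac12(H\pm uv^{\top}).$$
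In each position one of $C_+,C_-$ has entry $\pm1$ and the other has entry $0$.

Fix $l\ge1$ and put $T=4^l$. For $\sigma\in\{\pm1\}^l$ let $C_\sigma=C_{\sigma_1}\otimes\dots\otimes C_{\sigma_l}$. The supports of these $T\times T$ matrices partition the positions, and their sum is the Hadamard matrix $H_l=H^{\otimes l}$. Consequently
$$M=\sum_\sigma Y_\sigma\otimes C_\sigma\tag{2}$$
is a sign matrix whenever the $N\times N$ matrices $Y_\sigma$ are sign matrices.

The next lemma controls the conditioning of $M$ through signed averages of the $Y_\sigma$. Averaging independent errors gains a factor $2^{-l/2}$, and the lemma asks for only $(4/5)^l$.

LEMMA 2: *Let $W$ be a real $N\times N$ matrix with least singular value $\beta>0$, and let the $Y_\sigma$ be real matrices. For $J\subseteq\{1,\dots,l\}$ put*
$$Z_J=2^{-l}\sum_\sigma\Big(\prod_{i\in J}\sigma_i\Big)(Y_\sigma-W).$$
*If $(5/4)^l\|Z_J\|\le\beta/2$ for every $J$, then the matrix (2) is invertible, with $\|M^{-1}\|\le2T/\beta$ and $\|M\|\le2T^2\|W\|$.*

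PROOF: We have $Hu=2u$ and $v^{\top}u=0$. So $C_\pm=H(I\pm R)/2$, where $R=uv^{\top}/2$ has norm $2$. Let $R_J$ be the tensor product with $R$ in the positions of $J$ and $I$ elsewhere. Expanding (2) gives
$$M=(I\otimes H_l)\Big(W\otimes I+\sum_JZ_J\otimes R_J\Big).$$

Let $E$ multiply $u$ by $1/8$ and fix its orthogonal complement. Then $ERE^{-1}=R/8$. Conjugation by $I\otimes E^{\otimes l}$ fixes $W\otimes I$ and turns the sum over $J$ into a matrix of norm at most
$$\sum_J4^{-|J|}\|Z_J\|\le(5/4)^l\max_J\|Z_J\|\le\beta/2.$$
The conjugated second factor therefore has singular values between $\beta/2$ and $2\|W\|$. The condition number of $E^{\otimes l}$ is $8^l$, and all singular values of $H_l$ equal $2^l$. Both estimates follow.

For a matrix $A$, let $|A|_s$ be the largest operator norm of a submatrix with at most $s$ rows and at most $s$ columns. Three standard facts are needed.

(a) If $\theta$ is uniform on the unit sphere of $R^\nu$ and $\|x\|\le1$, then $\Pr(|\langle\theta,x\rangle|>z)\le2e^{-\nu z^2/2}$ [2].

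(b) For $N\times N$ matrices there is a fixed set of at most $81^N$ pairs of unit vectors over which $\|A\|\le2\max|y^{\top}Ax|$ [15, Sec. 4.4]. Applying the same net argument to each submatrix, for matrices with at most $m$ rows and columns there is a fixed set of at most $(9m)^{2s}$ pairs of unit vectors over which $|A|_s\le2\max|y^{\top}Ax|$.

(c) A continuous martingale that starts at zero and has quadratic variation at most $V$ reaches absolute value $z$ with probability at most $2e^{-z^2/(2V)}$ [14, Ch. IV].

PROPERTY 3: *There are absolute constants $k_0,C_0$ such that, for each $k\ge k_0$, the following holds with $K=(\ln k)^{C_0}$ and some positive integer $T\le K$. If $m$ is a multiple of $2T$ with $k\le m\le2k$, and $1\le s\le m$, then there is an $m\times m$ sign matrix $M$ with first column $\mathbf 1$, all other columns balanced, and*
$$\|M\|\le K\sqrt m,\qquad\|M^{-1}\|\le K/\sqrt m,\qquad|M^{-1}|_s\le K\sqrt s/m.\tag{3}$$

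PROOF: Put $L=\ln k$. Let $l$ be the least integer with $0.9^l\le L^{-2}$, and put $T=4^l$ and $N=m/T$. For large $k$ we have $T\le L^{27}$, and $N$ is even. Write $x\lesssim y$ if $x\le L^Cy$ for an absolute constant $C$. Each failure probability below tends to zero with $k$, uniformly in $m$ and $s$.

*Step 1: a real matrix.* Let the columns of the $N\times(N-1)$ matrix $Q$ be a uniformly random orthonormal basis of $\mathbf 1^\perp$. For a unit vector $x$, the vector $Qx$ is uniform on the sphere of $\mathbf 1^\perp$. By (a) and (b), except with probability $2N^2k^{-4}+2(18k)^{2s}k^{-4s}$,
$$\max_{i,j}|Q_{ij}|\le4\sqrt{L/N},\qquad|Q|_s\le8\sqrt{sL/N}.$$
Fix such a $Q$, put $\beta=\frac15\sqrt{N/L}$, and let $W=[\mathbf 1,\ \beta Q]$.

The entries of $\beta Q$ lie in $(-1,1)$. The singular values of $W$ are $\sqrt N$ and $\beta$. The rows of $W^{-1}$ are $\mathbf 1^{\top}/N$ and those of $Q^{\top}/\beta$, so $|W^{-1}|_s\le41L\sqrt s/N$. An $s\times s$ submatrix of $W^{-1}\otimes H_l^{-1}$ meets at most $s$ block rows and $s$ block columns. Hence
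$$|(W\otimes H_l)^{-1}|_s\lesssim\sqrt s/m.\tag{4}$$

*Step 2: rounding.* Start with $Y_\sigma(0)=W$ for all $\sigma$, and keep the first columns fixed. Every other column of every $Y_\sigma$ moves independently in $[-1,1]^N$, as follows. An entry is frozen when it reaches $\pm1$. The column performs standard Brownian motion in the subspace of balanced directions that vanish on its frozen entries. Define $M(\tau)$ and $Z_J(\tau)$ from the $Y_\sigma(\tau)$ as above.

We have $M(0)=W\otimes H_l$. The first block column of $M(\tau)$ is always $\mathbf 1\otimes H_l$, and the moving columns of the $Y_\sigma$ stay balanced. So the first column of $M(\tau)$ is $\mathbf 1$ and all its other columns are balanced.

Since $N$ is even, a balanced column cannot have exactly one unfrozen entry. An entry therefore gains quadratic variation at rate at least $1/2$ until it freezes. Being a martingale in $[-1,1]$, it has expected remaining lifetime at most $2$ from any state. It thus survives each further four units of time with conditional probability at most $1/2$. There are at most $4k^2$ entries in all. At time $\tau_0=20L$, therefore, $M(\tau_0)$ is a sign matrix except with probability $4k^22^{-\lfloor5L\rfloor}$.

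*Step 3: conditioning.* For unit vectors $x,y$, the martingale $y^{\top}Z_J(\tau)x$ gains quadratic variation at rate at most $2^{-l}$. Apply (c) with $z^2=10N\tau_02^{-l}$, and then (b). Except with probability $2^{l+1}81^Ne^{-5N}$, we have $\|Z_J(\tau)\|\le30\sqrt{NL}\,2^{-l/2}$ for all $J$ and all $\tau\le\tau_0$. Since $5/(4\sqrt2)<0.9$, this implies, for large $k$,
$$(5/4)^l\|Z_J(\tau)\|\le30\sqrt N\,L^{-3/2}<\beta/2.$$

Let $\zeta$ be the smaller of $\tau_0$ and the first time at which some $(5/4)^l\|Z_J\|$ equals $\beta/2$. We have shown that $\zeta=\tau_0$ with probability tending to one. In every case, Lemma 2 gives for $\tau\le\zeta$
$$\|M(\tau)\|\lesssim\sqrt m,\qquad\|M(\tau)^{-1}\|\le\varphi:=2T/\beta\lesssim1/\sqrt m.\tag{5}$$

*Step 4: submatrices of the inverse.* Put $\Phi=M^{-1}$ for $\tau\le\zeta$. Fix unit vectors $x,y\in R^m$, and let $\xi=\Phi^{\top}y$ and $\eta=\Phi x$. Both have length at most $\varphi$. Itô's formula gives
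$$d(y^{\top}\Phi x)=-\xi^{\top}(dM)\,\eta+\xi^{\top}(dM)\,\Phi\,(dM)\,\eta.\tag{6}$$
Here
$$dM=\sum_{\sigma,j,e}(e\,e_j^{\top}\otimes C_\sigma)\,dw_{\sigma je},$$
where $e_j$ is the $j$th coordinate vector, $e$ runs through an orthonormal basis of the directions currently allowed to column $j$ of $Y_\sigma$, and the $w_{\sigma je}$ are independent Brownian motions.

Put $\xi_e=(e^{\top}\otimes I)\xi$, $\eta_j=(e_j^{\top}\otimes I)\eta$ and $\Phi_{je}=(e_j^{\top}\otimes I)\Phi(e\otimes I)$. For fixed $\sigma$ and $j$, Bessel's inequality gives
$$\sum_e\|\xi_e\|^2\le\varphi^2,\qquad\sum_e\|\Phi_{je}\|^2\le T\varphi^2.$$
The second sum is bounded by the sum of the squared entries in $T$ rows of $\Phi$. We also have $\sum_j\|\eta_j\|^2\le\varphi^2$ and $\|C_\sigma\|\le T$, and there are $\sqrt T$ values of $\sigma$.

The martingale term of (6) therefore gains quadratic variation at rate
$$\sum_{\sigma,j,e}(\xi_e^{\top}C_\sigma\eta_j)^2\le T^3\varphi^4.$$
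By the Cauchy–Schwarz inequality, first in $e$ and then in $j$, the drift rate satisfies
$$\Big|\sum_{\sigma,j,e}\xi_e^{\top}C_\sigma\Phi_{je}C_\sigma\eta_j\Big|\le T^3\varphi^2\sum_j\|\eta_j\|\le T^3\sqrt N\varphi^3.$$
By (c), except with probability $2k^{-8s}$,
$$|y^{\top}(\Phi(\zeta)-\Phi(0))x|\le4\varphi^2\sqrt{sL\tau_0T^3}+\tau_0T^3\sqrt N\varphi^3\lesssim\sqrt s/m.$$
A union bound over the at most $(18k)^{2s}$ pairs in (b), together with (4), gives $|\Phi(\zeta)|_s\lesssim\sqrt s/m$ with probability tending to one.

For large $k$ the events of Steps 2, 3 and 4 occur together with positive probability. Then $M=M(\tau_0)$ has all the stated properties.

## 5. Examples for All k and n

Most coordinates of the examples will be columns of $M$. The rest are supplied by a standard sampling estimate, proved here in the form needed for balanced vectors.

LEMMA 3: *Let $m$ be even and $r\ge1$. In each of the following cases there are balanced sign vectors $v_1,\dots,v_r\in R^m$ such that*
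$$\frac1r\sum_{j=1}^r|\langle v_j,x\rangle|\ge\frac{\|x\|}4-\theta\qquad\text{for all }x\in D.$$

*(i) $D$ is the Euclidean unit ball of $\mathbf 1^\perp$, and $\theta=2\sqrt{m/r}$.*

*(ii) $D$ is the convex hull of at most $2m$ balanced vectors of length at most $\psi$, and $\theta=4\psi\sqrt{\ln(2m)/r}$.*

PROOF: A uniformly random balanced sign vector $v$ can be generated by choosing a random perfect matching and giving each pair opposite signs at random. Conditioning on the matching shows that
$$\mathbb E\,e^{\langle v,x\rangle}\le e^{\|x\|^2},\qquad\mathbb E\langle v,x\rangle^4\le12\|x\|^4.$$
For balanced $x$ we have $\mathbb E\langle v,x\rangle^2=\frac m{m-1}\|x\|^2$. Hölder's inequality then gives $\mathbb E|\langle v,x\rangle|\ge\|x\|/\sqrt{12}\ge\|x\|/4$.

Choose the $v_j$ independently. Symmetrization and the contraction principle for the function $|\cdot|$ [11, Thm. 4.12] give
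$$\mathbb E\sup_{x\in D}\Big(\mathbb E|\langle v,x\rangle|-\frac1r\sum_j|\langle v_j,x\rangle|\Big)\le\frac2r\,\mathbb E\sup_{x\in D}\Big\langle\sum_jv_j,\,x\Big\rangle,$$
where the random signs have been absorbed into the symmetric vectors $v_j$. In case (i) the last expectation is at most $\sqrt{rm}$. In case (ii) the exponential moment bound shows that it is at most
$$\min_{\lambda>0}\big(\lambda^{-1}\ln(2m)+r\lambda\psi^2\big)=2\psi\sqrt{r\ln(2m)}.$$
Some choice of the $v_j$ makes the supremum on the left no larger than its expectation.

PROPERTY 4: *There are absolute constants $c,C>0$ such that, for every $n\ge3$ and $2\le k\le n$, some rectilinear problem in $R^n$ with identity costs has*
$$\frac{f^*}{B_k}\ge1+\frac{c}{(\ln2k)^C}\sqrt{\frac1k-\frac1{n+1}}.$$
*If $n\ge512k$, some such problem has $f^*/B_k\ge1+1/(12\sqrt k)$.*

PROOF: Appending zero coordinates changes neither $f^*$ nor $B_k$, so examples in dimension at most $n$ suffice. Put $h=\min\{n+1-k,\,k\}$. Then $\sqrt\kappa\le\sqrt h/k$.

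For $k\le3$, Dearing's example proves the first assertion. Let $k_0$, $T$ and $K$ be as in Property 3. If $4\le k<k_0$, or if $k\ge k_0$ and $h<6T$, then $h$ is bounded by a constant times a fixed power of $\ln2k$, and Property 2 proves the first assertion.

Suppose now that $k\ge k_0$ and $h\ge6T$. Put $s=\lfloor h/3\rfloor$, and let $m$ be the least multiple of $2T$ with $m\ge k+s$. Then
$$m\le2k,\qquad(m-1)+s\le k+h-1\le n.$$

Take $M$ from Property 3. Since the first column of $M$ is $\mathbf 1$, columns $2,\dots,m$ of $(M^{-1})^{\top}$ are balanced. Their lengths are at most $K/\sqrt m$. Apply Lemma 3(ii), with $r=s$, to the convex hull $D$ of these columns and their negatives.

In Lemma 1 use columns $2,\dots,m$ of $M$ with weight $1$, and $v_1,\dots,v_s$ with weight $m/s$. All are balanced, so $\mu$ may be taken uniform, and $\Lambda=2m-1<4k$.

Let $a$ be a probability vector with at most $k$ nonzero entries. It vanishes on some set $S$ of $s$ indices. Put $\delta=\mathbf 1/m-a$ and $t=M^{\top}\delta$. Then $t\ne0$, $t_1=0$, and
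$$G:=G(a)=\|t\|_1+\frac ms\sum_j|\langle v_j,\delta\rangle|.$$
Since $\delta/\|t\|_1\in D$, Lemma 3 gives
$$\frac{\|\delta\|}4\le\frac1s\sum_j|\langle v_j,\delta\rangle|+4K\sqrt{\frac{\ln2m}{ms}}\,\|t\|_1\le4K\sqrt{\frac{\ln2m}{ms}}\;G.$$
The first inequality of (3) then yields
$$\|t\|\le16K^2G\sqrt{\ln(2m)/s}.\tag{7}$$

Let $x$ be the indicator vector of $S$ divided by $\sqrt s$, and put $z=M^{-1}x$. By the last inequality of (3), the $s$ entries of $z$ largest in absolute value have Euclidean norm at most $K\sqrt s/m$. Every other entry is therefore at most $K/m$ in absolute value. As $\delta$ equals $1/m$ on $S$,
$$\frac{\sqrt s}m=\langle x,\delta\rangle=\langle z,t\rangle\le\frac{K\sqrt s}m\|t\|+\frac Km\|t\|_1.$$
With (7) this gives $\sqrt s\le17K^3G\sqrt{\ln2m}$. By Lemma 1 the gap is at least
$$\frac{\sqrt s}{68\,kK^3\sqrt{\ln4k}}.$$
Since $s\ge h/6$, the first assertion follows.

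For the second assertion take $m=2k$ and $r=256m$, and use the vectors of Lemma 3(i) with weight $1/r$ each. Then $\Lambda=1$. For $a$ and $\delta$ as above, $G(a)\ge\|\delta\|/8$ and $\|\delta\|^2=\|a\|^2-1/m\ge1/(2k)$. Lemma 1 gives a gap of at least $1/(8\sqrt{2k})\ge1/(12\sqrt k)$.

Properties 1 and 4 determine the worst gap for nonnegative concave costs within a constant factor when $n\ge512k$, and within a polylogarithmic factor in $k$ for all $n\ge3$ and $2\le k\le n$. The exponent $C$ produced by the proof is large, and we do not know whether a logarithmic factor is needed when $k$ is close to $n$. Some restriction on the costs is necessary for a bound on the ratio: replacing the identity cost by its $p$th power in any example above raises $f^*/B_k$ to the $p$th power.
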